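# The Price of a No-Op State: A Sharp Capacity–Outlier Trade-Off for Outlier-Efficient Hopfield Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the capacity exponent of the Outlier-Efficient Modern Hopfield Model of Hu et al. (2024a) when it must also keep a *no-op state*, that is, a local energy minimum at or near the origin. We treat the model as an associative memory with tied keys and values. A pattern is stored if it receives more than half of the attention at some local minimum. We optimize over all temperatures and all pattern sets in $\mathbb R^d$.

With a no-op state at the origin, the capacity is $e^{(\alpha_\star+o(1))d}$, where $\alpha_\star=0.6225\ldots$. The exponent is the same for $\mathrm{Softmax}_1$ and for ordinary softmax. With $K=e^{\kappa d}$ no-op slots it becomes $\max\{\alpha_\star,\kappa\}$.

If the no-op state may have $\epsilon$ times the norm of the shortest pattern, higher loads are possible, but they force outliers. To store $e^{\alpha d}$ patterns with $\alpha>\alpha_\star$, $\mathrm{Softmax}_1$ needs a ratio of $(\alpha-\alpha_\star+o(1))/\epsilon$ between its longest and shortest patterns, as $d\to\infty$ and then $\epsilon\to0$. Almost all patterns must have a component of this relative size along one shared direction. A matching construction shows that the constant is optimal.

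## 1 Introduction

We ask how far an associative memory can combine exponential capacity, the ability to do nothing, and freedom from outliers. The question comes from large transformers. Attention heads often need to return a negligible update, and the large activations that they learn for this purpose obstruct quantization (Bondarenko et al., 2023). Miller (2023) proposes $\mathrm{Softmax}_1$, which adds $1$ to the softmax denominator.

Hu et al. (2024a) derive this rule from a Hopfield energy with one extra no-op pattern. They give an exponential lower bound on its capacity. They also describe the no-op pattern as a local minimum of the energy, retrievable like any other memory. Whether these two properties are compatible is left unexamined.

We show that they compete. Without a no-op state, lowering the temperature raises the capacity exponent without limit (Lucibello and Mézard, 2024). At the origin, however, every logit is zero, so the single no-op slot is outvoted by the $M$ patterns. A stable state there must come from cancellation among the patterns, which bounds the inverse temperature. The alternative is to move the state slightly and push most patterns far in the opposite direction. This creates outliers, and we compute their exact price.

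**Contributions.** Our main results concern tied keys and values, use the storage notion of Definition 2.1, and hold as $d\to\infty$.

- **Exact capacity exponent.** For patterns of equal norm, we find the optimal exponent for every no-op accuracy $\epsilon$, contraction rate $q$ and slot exponent $\kappa$ (Theorem 3.1). For $\epsilon=0$ the result covers arbitrary norms. A subexponential number of slots gains nothing.

- **A sharp lower bound on outliers.** At a fixed load above this ceiling, a sufficiently accurate no-op state forces a shared outlier direction (Theorem 3.2). For $\mathrm{Softmax}_1$ and softmax, we determine the smallest possible norm ratio as $\epsilon\to0$, including its constant (Theorem 3.3).

- **Robustness.** For equal norms, the ceiling persists when storage only means a nearby fixed point with vanishing error (Theorem 3.4). With one slot and $\epsilon=0$, it is approached by memories that send every unfamiliar query in the unit ball to zero (Proposition 3.1).

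## 2 Hopfield Models with a No-Op State

Section 2.1 recalls the model. Section 2.2 defines the quantities that we bound.

### 2.1 Background

Let $\xi_1,\dots,\xi_M\in\mathbb R^d\setminus\{0\}$ be memory patterns, $\beta>0$ the inverse temperature, and $K\ge0$ the number of no-op slots. Define

$$
Z(x)=\sum_{\mu=1}^M e^{\beta\langle\xi_\mu,x\rangle},\qquad
\mathcal H(x)=-\frac1\beta\log\big(K+Z(x)\big)+\frac12\|x\|^2 .
$$

The case $K=0$ is the model of Ramsauer et al. (2021). The case $K=1$ is the model of Hu et al. (2024a), who also introduce general $K$.

Set $\xi_0=0$. The attention weights and the retrieval dynamics are

$$
p_0(x)=\frac{K}{K+Z(x)},\qquad p_\mu(x)=\frac{e^{\beta\langle\xi_\mu,x\rangle}}{K+Z(x)},\qquad
\mathcal T(x)=\sum_{j=0}^M p_j(x)\xi_j .
$$

Differentiation gives

$$
\nabla\mathcal H(x)=x-\mathcal T(x),\qquad \nabla\mathcal T(x)=\beta\,\mathrm{Cov}_{j\sim p(x)}(\xi_j). \tag{2.1}
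$$

Every local minimum of $\mathcal H$ is therefore a fixed point with $0\preceq\nabla\mathcal T\preceq I$.

### 2.2 Storage, No-Op States and Outliers

Let $m=\min_\mu\|\xi_\mu\|$. We call $\max_\mu\|\xi_\mu\|/m$ the *outlier ratio* of the pattern set.

**Definition 2.1 (Storage).** The pattern $\xi_\mu$ is *stored* if $\mathcal H$ has a local minimum $x_\mu$ with $p_\mu(x_\mu)>1/2$.

**Definition 2.2 (No-Op State).** Let $\epsilon\in[0,1)$ and $q\in(0,1]$. An *$(\epsilon,q)$-no-op state* is a local minimum $x$ of $\mathcal H$ with $\|x\|\le\epsilon m$ and $\|\nabla\mathcal T(x)\|\le q$.

The parameter $q$ bounds the fraction of a small perturbation that survives one update. For $q=1$ this condition is automatic.

**Remark 2.1.** We measure $\epsilon$ against the shortest pattern so that the no-op output cannot be mistaken for a memory. If one instead adds a sink pattern of norm $\epsilon m$ to serve as the no-op output, a norm ratio of $1/\epsilon$ is present from the start.

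**Definition 2.3 (No-Op Capacity).** Let $M_d^\star(\epsilon,q,\rho)$ be the supremum of $M$ over all $\beta>0$ and all pattern sets in $\mathbb R^d$ such that every pattern is stored, an $(\epsilon,q)$-no-op state exists, and the outlier ratio is at most $\rho$.

Throughout, $K=K_d$ is a given sequence with $d^{-1}\log(1+K_d)\to\kappa\in[0,\infty)$. Both softmax and $\mathrm{Softmax}_1$ have $\kappa=0$. We write

$$
\Lambda=\frac{q}{1-\epsilon^2},\qquad
A(\lambda)=\min_{0\le t<1}\Big\{\lambda(1-t)-\tfrac12\log(1-t^2)\Big\}. \tag{2.2}
$$

The function $A$ is the threshold that Lucibello and Mézard (2024) find for random unit patterns at $\beta=\lambda d$. With $\varphi=(1+\sqrt5)/2$,

$$
\alpha_\star:=A(1)=\varphi^{-2}+\tfrac12\log\varphi=0.6225\ldots .
$$

## 3 Theoretical Analysis

We first find the capacity without outliers and then the cost of exceeding it. All error terms in our upper bounds are uniform in $\beta$ and in the patterns.

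### 3.1 Capacity without Outliers

**Theorem 3.1 (Exact Capacity Exponent).** For all $\epsilon\in[0,1)$ and $q\in(0,1]$,

$$
\lim_{d\to\infty}\frac1d\log M_d^\star(\epsilon,q,1)=\max\{\kappa,\ A(\Lambda)\}.
$$

If $\epsilon=0$, the same limit holds with outlier ratio $1$ replaced by any $\rho\in[1,\infty]$.

*Proof Sketch.* We take the trace of the stability condition at the no-op state. Either the slots carry noticeable weight, which forces $M\le Ke^{o(d)}$, or $\beta m^2\le(\Lambda+o(1))d$. In the second case a Gaussian energy inequality bounds the number of stored patterns. Symmetric random codes, on one or two parallel spheres, attain the bound. See Appendix C.3 for a detailed proof. ∎

**Remark 3.1.** A $\mathrm{Softmax}_1$ memory with a local minimum at the origin thus stores at most $(1.8637\ldots+o(1))^d$ patterns. To raise this exponent by adding slots, one needs as many slots as memories, up to a subexponential factor. The choice between merging all no-op patterns into one slot and keeping them distinct therefore matters for capacity.

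### 3.2 Outliers above the Ceiling

The next result places no restriction on the pattern norms.

**Theorem 3.2 (Shared Outlier Direction).** Fix $\epsilon\in[0,1)$ and $q\in(0,1]$. Suppose that all patterns are stored and an $(\epsilon,q)$-no-op state exists. Then there is a unit vector $v$ such that, for every fixed $h\ge0$,

$$
\#\{\mu:\langle\xi_\mu,v\rangle\le hm\}\le
\exp\Big(d\max\big\{\kappa,\ A(\Lambda)+\epsilon(1+h)\Lambda\big\}+o(d)\Big).
$$

*Proof Sketch.* Stability requires that the slots or the short patterns carry weight at the no-op state $x$. Few short patterns can be stored, so $Z(x)$ is small. Most patterns must then have very negative logits. See Appendix C.4. ∎

**Theorem 3.3 (Sharp Capacity–Outlier Trade-Off).** Let $q\in(0,1]$, $\kappa<A(q)$ and $\tau>0$. Then

$$
\lim_{\epsilon\to0}\liminf_{d\to\infty}\frac{\log M_d^\star(\epsilon,q,\tau/\epsilon)}{d}
=\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac{\log M_d^\star(\epsilon,q,\tau/\epsilon)}{d}
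=A(q)+q\tau .
$$

**Corollary 3.3.1 (Minimal Outlier Size).** Let $\kappa<A(q)<\alpha$. Let $\rho_{\min}(\epsilon)$ be the infimum of all $\rho$ such that $M_d^\star(\epsilon,q,\rho)\ge e^{\alpha d}$ for all large $d$. As $\epsilon\to0$,

$$
\rho_{\min}(\epsilon)=(1+o(1))\,\frac{\alpha-A(q)}{q\,\epsilon}.
$$

Moreover, fix $0<\tau<(\alpha-A(q))/q$ and a sufficiently small $\epsilon>0$. If $M\ge e^{\alpha d}$ in Theorem 3.2, then all but an exponentially small fraction of the patterns satisfy $\langle\xi_\mu,v\rangle>\tau m/\epsilon$.

*Proof.* See Appendix C.5 for both statements. ∎

**Remark 3.2.** Since $A(q)<q$, the corollary applies to every load $\alpha>0$ once $q\le\alpha$, for both softmax and $\mathrm{Softmax}_1$. A fast and accurate no-op therefore forces outliers even at small exponential loads. The forced geometry resembles the shared outlier features observed by Dettmers et al. (2022).

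### 3.3 Robustness to the Definitions

Hu et al. (2024a) define storage through fixed points in balls of radius $R=\frac12\min_{\mu\ne\nu}\|\xi_\mu-\xi_\nu\|$. Such a fixed point may spread its attention over many patterns. For accurate retrieval, this freedom does not raise the exponent.

**Theorem 3.4 (Geometric Storage).** Let $0<\eta\le1/10$. Suppose that the patterns are distinct and have equal norm $m$, that each has a fixed point of $\mathcal T$ within distance $\min\{R,\eta m\}$, and that an $(\epsilon,q)$-no-op state exists. Then, for an absolute constant $C$,

$$
\frac1d\log M\le\max\big\{\kappa,\ A(\Lambda)+C\Lambda\,\eta\log(1/\eta)\big\}+o(1).
$$

Conversely, for each $\eta$, every exponent below $\max\{\kappa,A(\Lambda)\}$ is attainable under these hypotheses.

*Proof Sketch.* A fixed point can be estimated by sampling from its attention weights. Fano's inequality turns this into a bound on the number of fixed points in a small ball. See Appendix C.6. ∎

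In the other direction, we can demand much more than local stability of the no-op state without lowering the exponent.

**Proposition 3.1 (Rejection of Unfamiliar Queries).** Let $\kappa<A(q)$, $\alpha<A(q)$ and $\eta\in(0,1)$. For all large $d$, there are $\beta$ and at least $e^{\alpha d}$ unit patterns, all stored, for which $0$ is a $(0,q)$-no-op state. Moreover, the iterates of $\mathcal T$ converge to $0$ from every $x$ with $\|x\|\le1$ and $\max_\mu\langle\xi_\mu,x\rangle\le1-\eta$.

*Proof.* See Appendix C.7. ∎

## 4 Conclusion and Discussion

A no-op state caps the capacity exponent of an equal-norm Hopfield memory, and the $+1$ of $\mathrm{Softmax}_1$ leaves the cap unchanged. Within this family of energies, there are two ways to exceed it while keeping the no-op state accurate. One can raise the slot logit $\log K$ to about $\log M$, or one can accept outliers of order $1/\epsilon$. Both costs are sharp.

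**Limitation and Future Work.** Our bounds concern the associative memory. They do not cover trained layers with separate query and value maps, and they do not contradict the experiments of Hu et al. (2024a). The direction $v$ need not be a coordinate axis. We determine exponents only, and for unequal norms the trade-off is exact only at $\epsilon=0$ and as $\epsilon\to0$. The exponent for fixed $\epsilon>0$ and $\rho>1$ remains open.

## Impact Statement

This work is theoretical. It may inform the design of memory models that must decline to answer unfamiliar queries.

# Supplementary Material

## A Related Works

**Capacity of Modern Hopfield Models.** Ramsauer et al. (2021) and Hu et al. (2024a) give exponential lower bounds. Lucibello and Mézard (2024) derive the threshold $A(\lambda)$ for random spherical patterns, and note that failed retrievals move toward the origin. Lemma C.5(ii) is a version of their calculation.

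Petrova et al. (2026) extend that threshold to thermal noise and record the value $A(1)\approx0.623$. The number $\alpha_\star$ is thus known as the threshold of one ensemble at one temperature. Here it is a ceiling over all pattern sets and all temperatures. Hu et al. (2024b) optimize over pattern sets by relating a separation condition to spherical codes. None of these capacity results requires a no-op state.

**Sinks and Outliers.** Bondarenko et al. (2023) attribute outliers to heads that try not to update. Ran-Milo (2026) proves that sinks are necessary for a trigger-conditional task. That argument needs the total attention on tokens to be bounded below, which fails for $\mathrm{Softmax}_1$. Súkeník et al. (2026) give conditions under which switching off a softmax head requires a sink. Our lower bound applies with the null slot present and determines the size of the outliers.

**Techniques.** The covariance criterion for stability appears in deterministic annealing (Rose et al., 1990) and in Ramsauer et al. (2021). Schimmenti and Ciarchi (2026) develop it for general pattern statistics. Lemma C.2 is a positive-definiteness bound of a classical type. Its analogue on the sphere says that the uniform measure minimizes Gaussian energy (Wang and Isola, 2020). Cohn and de Courcy-Ireland (2018) show that related bounds match random lattices for Gaussians that are not too steep. Combining packings with Fano's inequality is standard in minimax theory (Yang and Barron, 1999).

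## B Supplementary Backgrounds

**The Function $A$.** For $\lambda>0$, the minimizer $t_\lambda\in(0,1)$ in (2.2) solves $t=\lambda(1-t^2)$, and $A'(\lambda)=1-t_\lambda$. Hence both $A(\lambda)$ and $\lambda-A(\lambda)$ are positive and strictly increasing. Also $A(\lambda)\to\infty$ as $\lambda\to\infty$.

**The Sphere.** One coordinate $t$ of a uniform unit vector in $\mathbb R^n$ has density $c_n(1-t^2)^{(n-3)/2}$, where $c_n=\Theta(\sqrt n)$. If $n/d\to\sigma>0$ and $b>0$ is fixed, Laplace's method gives

$$
\mathbb E\,e^{bd(t-1)}=\exp\big(-d\,\sigma A(b/\sigma)+o(d)\big). \tag{B.1}
$$

**Bernstein's Inequality.** Let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_i|\le L$ and $\mathbb EY_i^2\le L$. For $0<\Delta\le1$, their average differs from $\mathbb EY_1$ by more than $\Delta$ with probability at most $2e^{-N\Delta^2/(4L)}$.

**Fano's Inequality** (Cover and Thomas, 2006). Let $x$ be uniform on a finite set $X$. If $x$ can be recovered from a sample of $P_x$ with error probability at most $1/8$, then

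$$
\tfrac78\log|X|\le\max_{x,x'}\mathrm{KL}(P_x\|P_{x'})+0.377. \tag{B.2}
$$

The last term bounds the binary entropy of $1/8$. All logarithms are natural.

## C Proofs of Main Text

### C.1 Lemmas for the Upper Bounds

**Lemma C.1.** At a local minimum $x$, every $j\in\{0,\dots,M\}$ satisfies $\beta p_j(x)\|\xi_j-x\|^2\le1-p_j(x)$.

*Proof.* Assume $\xi_j\ne x$. Let $u$ be the unit vector along $\xi_j-x$, and put $Y_i=\langle\xi_i-x,u\rangle$. By (2.1), $\sum_ip_iY_i=0$ and $\sum_ip_iY_i^2\le1/\beta$. Cauchy–Schwarz gives

$$
p_j^2Y_j^2=\Big(\sum_{i\ne j}p_iY_i\Big)^2\le(1-p_j)\big(1/\beta-p_jY_j^2\big).
$$

Rearranging proves the claim. ∎

**Lemma C.2 (Gaussian Energy).** If $y_1,\dots,y_N\in\mathbb R^d$ satisfy $\|y_i\|^2\le\lambda d$, then

$$
\sum_{i,j}e^{-\|y_i-y_j\|^2/2}\ge N^2e^{-dA(\lambda)}.
$$

*Proof.* Let $f(z)=\sum_ie^{-\|z-y_i\|^2}$ and $g(z)=e^{-c\|z\|^2}$, where $0<c\le1$. The sum equals $(2/\pi)^{d/2}\int f^2$. Gaussian integration also gives

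$$
\int fg\ge N\Big(\frac{\pi}{1+c}\Big)^{d/2}e^{-c\lambda d/(1+c)},\qquad \int g^2=\Big(\frac{\pi}{2c}\Big)^{d/2}.
$$

By Cauchy–Schwarz, the sum is at least

$$
N^2\Big(\frac{4c}{(1+c)^2}\Big)^{d/2}e^{-2c\lambda d/(1+c)}.
$$

With $t=(1-c)/(1+c)$, this is $N^2(1-t^2)^{d/2}e^{-\lambda d(1-t)}$. Optimize over $t$. ∎

**Lemma C.3 (Few Short Patterns Are Stored).** At most $2\exp\big(dA(\lambda)+2\sqrt{\lambda d}\big)$ stored patterns satisfy $\beta\|\xi_\mu\|^2\le\lambda d$.

*Proof.* Let $J$ index these patterns. For $\mu\in J$, Lemma C.1 gives $\sqrt\beta\,\|x_\mu-\xi_\mu\|\le1$. Hence

$$
2>\sum_{\nu\in J}\frac{p_\nu(x_\mu)}{p_\mu(x_\mu)}
\ge e^{-2\sqrt{\lambda d}}\sum_{\nu\in J}e^{\beta\langle\xi_\nu-\xi_\mu,\xi_\mu\rangle}.
$$

Sum over $\mu\in J$. The exponents of the terms $(\mu,\nu)$ and $(\nu,\mu)$ add up to $-\beta\|\xi_\mu-\xi_\nu\|^2$. The AM–GM inequality and Lemma C.2 give

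$$
2|J|\,e^{2\sqrt{\lambda d}}\ge\sum_{\mu,\nu\in J}e^{-\beta\|\xi_\mu-\xi_\nu\|^2/2}\ge|J|^2e^{-dA(\lambda)}. \qquad∎
$$

Let $\delta=d^{-1/2}$, and take $d$ so large that $1-\epsilon^2-2\delta>0$. Define $\Lambda_d=q/(1-\epsilon^2-2\delta)$, which tends to $\Lambda$.

**Lemma C.4 (Slots or Cancellation).** Let $x$ be an $(\epsilon,q)$-no-op state, and let $J=\{\mu\in[M]:\beta\|\xi_\mu\|^2\le\Lambda_dd\}$. At least one of the following holds.

- **(S)** $Z(x)\le K\sqrt d$ and $\beta m\|x\|\le\sqrt2\,d^{3/4}$.
- **(C)** $Z(x)\le\sqrt d\,|J|\,e^{\epsilon\Lambda_dd}$ and $\beta m^2\le\Lambda_dd$.

*Proof.* Write $s=\|x\|$, $p_j=p_j(x)$ and $\gamma=1-p_0>0$. Taking the trace of $\nabla\mathcal T(x)\preceq qI$ gives

$$
\gamma\beta m^2\le\sum_{\mu=1}^Mp_\mu\,\beta\|\xi_\mu\|^2\le qd+\beta s^2. \tag{C.1}
$$

*Case $p_0\ge\delta$.* Here $Z(x)=K\gamma/p_0\le K\sqrt d$. Lemma C.1 with $j=0$ gives $\beta s^2\le\gamma\sqrt d$. Then (C.1) gives $\beta m^2\le2d/\gamma$. The product of these two bounds is $(\beta ms)^2\le2d^{3/2}$, so (S) holds.

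*Case $p_0<\delta$.* Since $s\le\epsilon m$, (C.1) gives $(1-\delta-\epsilon^2)\beta m^2\le qd$. Hence $\beta m^2\le\Lambda_dd$. The right side of (C.1) is then at most

$$
qd+\epsilon^2\Lambda_dd=(1-2\delta)\Lambda_dd .
$$

By Markov's inequality, the patterns in $[M]\setminus J$ have total weight at most $1-2\delta$. So $J$ has weight at least $\delta$. Each $\mu\in J$ has $\beta\langle\xi_\mu,x\rangle\le\epsilon\Lambda_dd$. Thus $\delta Z(x)\le|J|e^{\epsilon\Lambda_dd}$, and (C) holds. ∎

### C.2 Lemmas for the Constructions

**Lemma C.5 (Symmetric Random Codes).** Let $n/d\to\sigma\in(0,1]$. Fix $b>0$, $0<a<\sigma A(b/\sigma)$, and $t_0\in(0,1)$ with $2a+\frac\sigma2\log(1-t_0^2)<0$. Draw $N=\lceil e^{ad}\rceil$ independent uniform unit vectors $\omega_i\in\mathbb R^n$, and let $\mathcal C=\{\pm\omega_1,\dots,\pm\omega_N\}$. There is $c>0$ such that, with probability tending to one:

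- (i) distinct points of $\mathcal C$ have inner product at most $t_0$;
- (ii) $\sum_{\omega'\in\mathcal C\setminus\{\omega\}}e^{bd(\langle\omega,\omega'\rangle-1)}\le e^{-cd}$ for all $\omega\in\mathcal C$;
- (iii) $\big\||\mathcal C|^{-1}\sum_{\omega\in\mathcal C}\omega\omega^{\mathsf T}-I/n\big\|\le e^{-cd}$.

We call such a set an *$(a,b)$-code*.

*Proof.* Put $t_{ij}=\langle\omega_i,\omega_j\rangle$. Property (i) fails with probability at most $2c_nN^2(1-t_0^2)^{(n-3)/2}\to0$. The matrix in (iii) has expected squared Frobenius norm at most $1/N$, so Markov's inequality proves (iii).

For (ii), condition on $\omega_i$. For $j\ne i$, let

$$
Y_j=e^{bd(|t_{ij}|-1)}\,\mathbf 1\{|t_{ij}|\le t_0\}.
$$

These variables are independent and lie in $[0,y]$, where $y=e^{-bd(1-t_0)}$. By (B.1), $S=\sum_j\mathbb EY_j$ is exponentially small. Since $\mathbb Ee^{Y_j/y}\le e^{2\mathbb EY_j/y}$,

$$
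\Pr\Big[\sum_jY_j>2S+d^2y\Big]\le e^{-d^2}.
$$

Take a union bound over $i$. On the event (i), the sum in (ii) for $\omega=\pm\omega_i$ is at most $e^{-2bd}+2\sum_jY_j$. This is exponentially small. ∎

The next lemma produces both the memories and the no-op states.

**Lemma C.6 (A Dominant Block Creates an Attractor).** Fix $c>0$, $B\ge1$ and $0\le q'<q\le1$. Assume $\beta\le Bd$ and $\|\xi_\mu\|\le B$ for all $\mu$. Suppose that $J\subseteq\{0,\dots,M\}$ and $z\in\mathbb R^d$ satisfy:

- (a) $p(z)$ has mass at most $e^{-cd}$ outside $J$;
- (b) under $p(z)$ conditioned on $J$, the vector $\xi_j$ has mean $z$ and covariance at most $(q'/\beta)I$.

For large $d$, the map $\mathcal T$ sends the ball $\|x-z\|\le d^{-2}$ into itself, with $\|\nabla\mathcal T\|\le(q+q')/2$ there. Its unique fixed point in the ball is a strict local minimum, lies within $O(e^{-cd})$ of $z$, and gives $J$ weight $1-o(1)$.

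*Proof.* On the ball, every logit is within $B^2/d$ of its value at $z$. Hence $p_j(x)\le e^{2B^2/d}p_j(z)$, and

$$
\nabla\mathcal T(x)\preceq\beta\sum_jp_j(x)(\xi_j-z)(\xi_j-z)^{\mathsf T}
\preceq e^{2B^2/d}\big(q'+4B^3de^{-cd}\big)I .
$$

Also $\|\mathcal T(z)-z\|\le2Be^{-cd}$. The claims follow from Banach's fixed point theorem and (2.1). ∎

Taking $J=\{\mu\}$ and $z=\xi_\mu$ shows that $\xi_\mu$ is stored, with exponentially small error, whenever

$$
Ke^{-\beta\|\xi_\mu\|^2}+\sum_{\nu\ne\mu}e^{\beta\langle\xi_\nu-\xi_\mu,\xi_\mu\rangle} \tag{C.2}
$$

is exponentially small.

Each construction below uses $\beta=\lambda d$ and blocks $\{w+\ell\omega:\omega\in\mathcal C\}$. Here $\mathcal C$ is an $(a,\lambda\ell^2)$-code in a subspace orthogonal to $w$. By Lemma C.5(ii), a pattern's own block contributes an exponentially small amount to (C.2). Only the slots and the other block remain to be checked.

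### C.3 Theorem 3.1

*Proof of Theorem 3.1.* **Upper bound.** Apply Lemma C.4, first with equal norms. In case (S),

$$
M\le Z(x)e^{\beta m\|x\|}\le K\sqrt d\,e^{\sqrt2\,d^{3/4}}. \tag{C.3}
$$

In case (C), Lemma C.3 gives $\log M\le dA(\Lambda)+o(d)$.

If $\epsilon=0$ and the norms are arbitrary, then $x=0$ and $M=Z(0)\le\sqrt d\max\{K,|J|\}$. Lemma C.3 bounds $|J|$.

**Construction 1: many slots.** Let $0<a<\kappa$, and choose $\lambda$ with $A(\lambda)>\kappa$. Use an $(a,\lambda)$-code in $\mathbb R^d$. Since $\kappa<\lambda$, all patterns are stored.

Because $M/K$ is exponentially small, Lemma C.6 applies with $J=\{0\}$ and $z=0$. By symmetry $\mathcal T(0)=0$, so $0$ is a $(0,q)$-no-op state. Every exponent below $\kappa$ is thus attainable. From now on assume $\kappa<A(\Lambda)$.

**Construction 2: cancellation, for $\epsilon=0$.** Choose $\lambda<q$ and $\kappa<a<A(\lambda)$. Use an $(a,\lambda)$-code in $\mathbb R^d$. Again all patterns are stored.

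Now $K/M$ is exponentially small. By Lemma C.5(iii), Lemma C.6 applies with $J=[M]$, $z=0$ and any $q'\in(\lambda,q)$. By symmetry, $0$ is a $(0,q)$-no-op state. We can take $a$ arbitrarily close to $A(q)$.

**Construction 3: two parallel spheres, for $\epsilon>0$.** Choose $0<\epsilon'<\epsilon$, $r=\sqrt{1-\epsilon'^2}$ and $\lambda<q/r^2$ such that $A(\lambda)>\kappa$. For small $\theta>0$, set

$$
a_1=A(\lambda r^2)-\theta>0,\qquad a_2=A(\lambda)-\theta>\kappa .
$$

Fix a unit vector $u$. In $u^\perp$, take an $(a_1,\lambda r^2)$-code $\mathcal C_1$ and an $(a_2,\lambda)$-code $\mathcal C_2$ with $\mathcal C_1\subset\mathcal C_2$. Such a pair exists by applying Lemma C.5 to two initial segments of one random sequence. Use the unit patterns

$$
\epsilon'u+r\omega\quad(\omega\in\mathcal C_1),\qquad\qquad \omega\quad(\omega\in\mathcal C_2).
$$

For a pattern in either block with code vector $\omega$, the other block contributes at most

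$$
\sum_{\omega'\in\mathcal C_2}e^{\beta(r\langle\omega,\omega'\rangle-1)}
\le\big(|\mathcal C_2|e^{-\beta}\big)^{1-r}\Big(\sum_{\omega'\in\mathcal C_2}e^{\beta(\langle\omega,\omega'\rangle-1)}\Big)^r
\le2\big(|\mathcal C_2|e^{-\beta}\big)^{1-r}
$$

to (C.2), by Hölder's inequality. Since $\kappa<a_2<\lambda$, all patterns are stored.

At $z=\epsilon'u$, the first block, the second block and the slots have unnormalized weights with exponents $a_1+\lambda\epsilon'^2$, $a_2$ and at most $\kappa$. The first block dominates, because

$$
a_1+\lambda\epsilon'^2-a_2=\big[\lambda-A(\lambda)\big]-\big[\lambda r^2-A(\lambda r^2)\big]>0 .
$$

Its weights are uniform and its mean is $z$. Its covariance times $\beta$ has norm $\lambda r^2+o(1)$, and $\lambda r^2<q$. Lemma C.6 gives an $(\epsilon,q)$-no-op state. We can take $a_2$ arbitrarily close to $A(\Lambda)$. ∎

### C.4 Theorem 3.2

*Proof of Theorem 3.2.* Let $x$ be the no-op state. Take $v=-x/\|x\|$, or any unit vector if $x=0$. Each pattern with $\langle\xi_\mu,v\rangle\le hm$ contributes at least $e^{-h\beta m\|x\|}$ to $Z(x)$. The number of such patterns is therefore at most $Z(x)e^{h\beta m\|x\|}$.

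In case (S) of Lemma C.4, this is at most $K\sqrt d\,e^{\sqrt2\,hd^{3/4}}\le e^{\kappa d+o(d)}$.

In case (C), we have $\beta m\|x\|\le\epsilon\Lambda_dd$. The number is then at most $\sqrt d\,|J|\,e^{\epsilon(1+h)\Lambda_dd}$. Lemma C.3 gives $|J|\le e^{dA(\Lambda)+o(d)}$. ∎

### C.5 Theorem 3.3 and Corollary 3.3.1

*Proof of Theorem 3.3.* **Upper bound.** With $h=\tau/\epsilon$, Theorem 3.2 counts every pattern. The exponent is at most $\max\{\kappa,A(\Lambda)+(\epsilon+\tau)\Lambda\}$. This tends to $A(q)+q\tau$ as $\epsilon\to0$.

**Construction.** Fix a small $\theta>0$, and then take $\epsilon$ small. Set

$$
\lambda=(1-2\theta)q,\qquad \epsilon'=(1-\theta)\epsilon,\qquad r=\sqrt{1-\epsilon'^2},\qquad \rho=\tau/\epsilon,
$$

$$
g=(1-\theta)\sqrt{1-\theta^2}\,\tau,\qquad
a_1=(1-\theta)A\Big(\frac{\lambda r^2}{1-\theta}\Big)-\theta,\qquad a_2=a_1+\lambda g .
$$

For small $\theta$ and $\epsilon$, we have $\kappa<a_1<\lambda$ and $\rho\ge1$.

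Split $\mathbb R^d=\mathbb Ru\oplus E_1\oplus E_2$ orthogonally, with $\|u\|=1$ and $\dim E_2=\lfloor\theta d\rfloor$. Take an $(a_1,\lambda r^2)$-code $\mathcal C_1$ in $E_1$ and an $(a_2,\lambda\rho^2\theta^2)$-code $\mathcal C_2$ in $E_2$. The second code exists for small $\epsilon$, since $a_2$ stays bounded while $\theta A(\lambda\rho^2\theta)\to\infty$. Use the patterns

$$
\epsilon'u+r\omega\quad(\omega\in\mathcal C_1),\qquad\qquad
\rho\big(-\sqrt{1-\theta^2}\,u+\theta\omega\big)\quad(\omega\in\mathcal C_2).
$$

The short patterns have norm $1$ and the long ones have norm $\rho$. The inner product of any short pattern with any long one is $-g$.

*Storage.* For a short pattern, the long block contributes to (C.2) with exponent $a_2-\lambda g-\lambda=a_1-\lambda<0$. For a long pattern, the short block contributes with exponent $a_1-\lambda g-\lambda\rho^2<0$. The slots contribute with exponent at most $\kappa-\lambda<0$. So all patterns are stored.

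*No-op state.* At $z=\epsilon'u$, the unnormalized weight of the short block has exponent $a_1+\lambda\epsilon'^2$. The long block has exponent $a_2-\lambda g=a_1$, and the slots have exponent at most $\kappa<a_1$.

The short block therefore dominates. Its weights are uniform and its mean is $z$. Its covariance times $\beta$ has norm tending to $\lambda r^2/(1-\theta)<q$. Lemma C.6 gives an $(\epsilon,q)$-no-op state.

The lower limit in $d$ is thus at least $a_2$. Letting $\epsilon\to0$ and then $\theta\to0$ gives $a_2\to A(q)+q\tau$. ∎

*Proof of Corollary 3.3.1.* The capacity is nondecreasing in $\rho$. For the first claim, apply Theorem 3.3 with $\tau$ just below and just above $(\alpha-A(q))/q$. For the second, take $h=\tau/\epsilon$ in Theorem 3.2. The resulting exponent is strictly below $\alpha$ when $\epsilon$ is small. ∎

### C.6 Theorem 3.4

For a fixed point $x$, write $V(x)=\sum_jp_j(x)\|\xi_j-x\|^2$.

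**Lemma C.7 (Packing of Fixed Points).** Let $X$ be a nonempty finite set of fixed points with $V(x)\le V$, where $V>0$. If all pairwise distances lie in $(s,4s]$, then $\log|X|\le50\beta(32V+s^2)$.

*Proof.* Assume $|X|\ge2$. For fixed points $x$ and $x'$,

$$
\mathrm{KL}\big(p(x)\|p(x')\big)+\mathrm{KL}\big(p(x')\|p(x)\big)
=\beta\langle\mathcal T(x)-\mathcal T(x'),x-x'\rangle=\beta\|x-x'\|^2 .
$$

Draw $n=\lceil32V/s^2\rceil$ independent indices from $p(x)$, and average the corresponding vectors $\xi_j$. The average has mean $x$ and mean squared error at most $V/n$. With probability at least $7/8$, it lies within $s/2$ of $x$ and so identifies $x$.

Since $0.377<0.55\log2\le0.55\log|X|$, inequality (B.2) gives

$$
0.325\log|X|\le16n\beta s^2\le16\beta(32V+s^2). \qquad∎
$$

*Proof of Theorem 3.4.* Rescale so that $m=1$. In case (S) of Lemma C.4, the bound (C.3) applies. Otherwise $\beta\le\Lambda_dd$. Let $r=\min\{R,\eta\}$, and let $x_\mu$ be a fixed point within $r$ of $\xi_\mu$. Then $1-r\le\|x_\mu\|\le1$ and $V(x_\mu)\le1-\|x_\mu\|^2\le2r$.

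**Step 1: reduction to a local count.** Let $J_\mu$ index the patterns within $2\sqrt r$ of $x_\mu$. The vector $\xi_0$ is farther away, because $2\sqrt r<1-r$. By Markov's inequality, $J_\mu$ has weight at least $1/2$ at $x_\mu$. Hence

$$
Z(\xi_\mu)\le e^{\beta r}Z(x_\mu)\le2|J_\mu|e^{\beta(1+r)}.
$$

For unit patterns, $e^{-\beta}Z(\xi_\mu)=\sum_\nu e^{-\beta\|\xi_\mu-\xi_\nu\|^2/2}$. Summing over $\mu$ and applying Lemma C.2 gives

$$
M\le2\,e^{dA(\Lambda_d)+\beta r}\max_\mu|J_\mu| . \tag{C.4}
$$

**Step 2: the local count.** The points $x_\nu$ with $\nu\in J_\mu$ lie in a ball of radius $3\sqrt r$. Consider those lying in any ball of radius $2s\le3\sqrt r$. Take a maximal subset with pairwise distances greater than $s$. By Lemma C.7, it has at most $e^{4000\beta r}$ points. By maximality, the balls of radius $s$ around these points cover the rest.

Repeat this halving $L=\lceil\log_2(15/\sqrt r)\rceil$ times. We obtain a cover by at most $e^{4000\beta rL}$ balls of radius at most $r/5$.

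Suppose that one such ball contains $x_\nu$ for $k$ indices $\nu$. The corresponding patterns are within $1.2r$ of its center and are pairwise at least $2r$ apart. The inequality $\sum_{i<j}\|y_i-y_j\|^2\le k\sum_i\|y_i\|^2$ gives $2k(k-1)\le1.44k^2$. So $k\le3$.

Thus $|J_\mu|\le3e^{4000\beta rL}$. Since $rL=O(\eta\log(1/\eta))$, the upper bound follows from (C.4).

For the converse, use Constructions 1–3. By Lemma C.5(i), their radii $R$ are bounded below independently of $d$. By Lemma C.6, their retrieval errors are exponentially small. ∎

### C.7 Proposition 3.1

*Proof of Proposition 3.1.* Choose $\lambda<q$ with $A(\lambda)>\max\{\alpha,\kappa\}$. Fix $t_0\in(0,1)$ with $2+\frac12\log(1-t_0^2)<0$. Then choose $r$ and $a$ with

$$
\max\{\sqrt{t_0},1-\eta\}<r<1,\qquad \max\{\alpha,\kappa,A(\lambda r)\}<a<A(\lambda).
$$

Use the random code of Construction 2. Since $a<1$, Lemma C.5(i) holds with this $t_0$. It remains to prove convergence.

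**Step 1: queries with $\|x\|\le r$.** For $\omega$ uniform on the unit sphere, let

$$
\Phi(x)=\mathbb Ee^{\beta\langle\omega,x\rangle},\qquad W_x=\frac{e^{\beta\langle\omega,x\rangle}}{\Phi(x)},\qquad G(x)=\mathbb E[\omega W_x].
$$

We have $G(0)=0$. For $x\ne0$, the vector $G(x)$ is parallel to $x$. With $t=\langle\omega,x\rangle/\|x\|$, integration by parts gives

$$
(d-1)\,\mathbb E[tW_x]=\beta\|x\|\,\mathbb E[(1-t^2)W_x].
$$

Hence $\|G(x)\|\le\beta\|x\|/(d-1)$.

For $\|x\|\le r$, we have $\mathbb EW_x=1$. By (B.1), we also have

$$
0\le W_x\le L:=1/\mathbb Ee^{\beta r(t-1)}=e^{dA(\lambda r)+o(d)}.
$$

So $N/L$ is exponentially large.

Take a $d^{-5}$-net of the ball $\|x\|\le r$ with at most $(3d^5)^d$ points. At each net point, apply Bernstein's inequality with $\Delta=d^{-4}$ to $W_x$ and to each coordinate of $\omega W_x$. Do this separately for the samples $\omega_i$ and $-\omega_i$. The total failure probability tends to zero.

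The maps $\mathcal T$, $\log Z$ and $\log\Phi$ are $\beta$-Lipschitz, so the estimates extend from the net to the whole ball. For large $d$ and all $\|x\|\le r$,

$$
Z(x)\ge\tfrac12M\Phi(x),\qquad \|\mathcal T(x)\|\le\frac{\beta}{d-1}\|x\|+d^{-3}.
$$

Since $\beta/(d-1)\to\lambda<1$, the iterates stay in this ball and eventually have norm below $d^{-2}$. By Lemma C.6, they then converge to $0$.

**Step 2: queries with $r<\|x\|\le1$.** The code is symmetric, so $Z$ is nondecreasing along rays from the origin. Therefore

$$
Z(x)\ge Z(rx/\|x\|)\ge\frac{Me^{\beta r}}{2L}\ge e^{\beta r}.
$$

If all overlaps are at most $1-\eta$, then $\max_\mu p_\mu(x)\le e^{\beta(1-\eta-r)}\to0$. By Lemma C.5(i),

$$
\|\mathcal T(x)\|^2\le t_0+\max_\mu p_\mu(x)<r^2
$$

for large $d$. Step 1 now applies to $\mathcal T(x)$. ∎
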